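\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uniform Approximation by Equally Weighted ReLU and Squared ReLU Ridge Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $L^\infty$ error bounds of Klusowski and Barron for $m$-term combinations of ReLU and squared ReLU ridge functions in $d$ variables, with a universal constant and the same $\ell^1$ controls. The ridge functions are sorted, the list is cut into $m$ equal blocks, and one function is drawn from each block. The supremum of the error is bounded by a single $L^p$ norm, so that the only probabilistic tool is Hoeffding's inequality at a fixed point. For $d\ge2$ the argument gives more than the original theorem: the rate $m^{-1/2-1/d}$ holds with equal weights, in place of $m^{-1/2-1/(d+2)}$. For $d=1$, a lower bound shows that one normalization in the original statement needs a small correction.
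\end{abstract}

\section{Introduction}

A network with one hidden layer of ReLU ($s=2$) or squared ReLU ($s=3$) units computes a function such as
\begin{equation}\label{eq:net}
f_m(x)=\frac vm\sum_{k=1}^m b_k\,(a_k\cdot x-t_k)_+^{s-1},
\qquad \|a_k\|_1=1,\quad 0\le t_k\le1,
\end{equation}
on the cube $D=[-1,1]^d$. In high-dimensional regression, the risk of such a model depends on both its approximation error and the size of its parameters. One therefore wants error bounds in which the $b_k$ stay bounded and the dependence on $d$ is explicit.

Klusowski and Barron \cite[Theorem 1]{KB} gave bounds of this kind whenever $f/v$ is a mixture of the functions $\pm(a\cdot x-t)_+^{s-1}$. Put
\[
\Lambda=\sqrt{d+\log m}\quad\text{if } s=2,\qquad\qquad \Lambda=\sqrt d\quad\text{if } s=3.
\]
Their bound on $\sup_D|f-f_m|$ is $cv\Lambda m^{-1/2-1/d}$ with $b_k\in[-1,1]$, and $cv\Lambda m^{-1/2-1/(d+2)}$ with $b_k\in\{-1,1\}$, where $c$ is universal.\footnote{The factor $v$ is missing from the displayed statement in \cite{KB}. It appears in the proof there and is forced by scaling.} Following Makovoz \cite{Mak96,Mak98}, they refine the sampling argument of Maurey, Jones and Barron (see \cite{Bar93}) by dividing the parameters into small strata. Equal weights require a random rounding of the sample size in each stratum. The rounding error and the sampling error are each bounded by symmetrization and Dudley's entropy integral, and then balanced against each other. The case $s=3$ takes another entropy calculation. This suggests two questions.
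\begin{itemize}
\item Can these bounds, with their dependence on $d$, be proved without empirical process theory?
\item Is the slower rate for equal weights necessary?
\end{itemize}

Later work has improved the exponent by deeper methods. Bach \cite{Bach} applied Matou\v{s}ek's theorem on zonoids \cite{Mat}, which allows equal weights for $d\ge4$, to ReLU networks. Siegel \cite{Sie} obtained the rate $m^{-1/2-(2s-1)/(2d)}$ from geometric discrepancy theory and Haussler's packing bound. These theorems are stated with unspecified constants depending on $d$, so they do not contain the bounds of \cite{KB}.

In Section~\ref{sec:positive} we answer the first question affirmatively and the second negatively, with one construction and one moment estimate. Strata of equal mass leave nothing to round. A deterministic inequality, proved by integrating along segments, replaces the supremum over $D$ by an integral, which can be exchanged with the expectation. No symmetrization, net of $D$ or entropy integral is needed.

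Both devices have precedents. Stratification along a space-filling curve was studied by He and Owen \cite{HO} and by Gerber, Chopin and Whiteley \cite{GCW}. Closest to our use is the variance bound of Li, Wang, Deng and Liu \cite[Theorem 3]{LWDL} for a single Lipschitz integrand. The deterministic inequality is a form of Morrey's inequality. Sobolev embeddings were used to obtain uniform rates of order $m^{-1/2}$ by Girosi and Anzellotti \cite{GA} and, together with Kahane--Khintchine moment bounds, by Gonon, Grohs, Jentzen, Kofler and \v{S}i\v{s}ka \cite{GGJKS}. What is added here is their combination, in a form fitted to the $\ell^1$ constraint, and a small weight on the gradient that preserves the gain from stratification despite the kink of the ReLU.

Section~\ref{sec:lower} explains the correction needed when $d=1$. Throughout, $s\in\{2,3\}$, $c$ is a universal constant, $a(i)$ is the $i$-th coordinate of $a$, and $d\vee2=\max\{d,2\}$.

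\section{$L^\infty$ approximation under $\ell^1$ controls}

\subsection{Positive results}\label{sec:positive}

Let $\Omega$ be the set of triples $\theta=(\eta,t,a)$ with $\eta\in\{-1,1\}$, $0\le t\le1$ and $\|a\|_1=1$. Write
\[
h_\theta(x)=\eta\,(a\cdot x-t)_+^{s-1},\qquad
\rho(\theta,\theta')=|\eta-\eta'|+|t-t'|+\|a-a'\|_1\le5 .
\]

\begin{theorem}\label{thm:main}
Let $f=v\int_\Omega h_\theta\,dP(\theta)$ on $D$, where $v\ge0$ and $P$ is a probability measure. For every $m\ge1$ there is an $f_m$ of the form \eqref{eq:net}, with all $b_k\in\{-1,1\}$, such that
\[
\sup_{x\in D}|f(x)-f_m(x)|\le cv\Lambda\,m^{-1/2-1/(d\vee2)} .
\]
If $d=1$, the error $cv\Lambda m^{-3/2}$ is attained with $b_k\in[-2,2]$ and $\sum_k|b_k|\le m$.
\end{theorem}

\begin{theorem}\label{thm:fourier}
Let $f(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}\calF(f)(\omega)\,d\omega$ be real on $D$, with $\calF(f)$ integrable and
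\[
v_{f,s}=\int_{\mathbb R^d}\|\omega\|_1^s\,|\calF(f)(\omega)|\,d\omega<\infty .
\]
Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $s-1$. For every $m\ge1$ there is an $f_m$ of the form \eqref{eq:net}, with $v\le2v_{f,s}$ and $b_k\in[-1,1]$, such that
\[
\sup_{x\in D}\Big|f(x)-Q(x)-\frac{f_m(x)}{(s-1)!}\Big|\le cv_{f,s}\Lambda\,m^{-1/2-1/d}.
\]
The same holds with $b_k\in\{-1,1\}$ and $d\vee2$ in place of $d$ in the exponent.
\end{theorem}

For $d\ge2$, Theorem~\ref{thm:main} implies all four bounds of \cite[Theorem 1]{KB}. For $d=1$ it improves the two bounds for equal weights, and gives the other two with $[-2,2]$ in place of $[-1,1]$. This is also what the proof in \cite{KB} provides, since it uses up to $2m$ terms with the prefactor $v/m$. With exactly $m$ terms and $b_k\in[-1,1]$, the statement is false for $d=1$ (Theorem~\ref{thm:lower}). Theorem~\ref{thm:fourier} recovers \cite[Theorems 2 and 3]{KB} in every dimension.

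We use two lemmas. The first bounds a supremum by an $L^p$ norm. Let $X$ be uniform on $D$ and let $\xi$ be independent and uniform on $\{-1,1\}^d$. Given $0<r\le1$, define the linear operator
\[
Tg(x,\xi)=g(x)+r\,\xi\cdot\nabla g(x),\qquad \|Tg\|_p=\big(\E|Tg(X,\xi)|^p\big)^{1/p}.
\]

\begin{lemma}\label{lem:sup}
If $g$ is Lipschitz and almost everywhere differentiable on $D$, and $p\ge2d$, then
\[
\sup_D|g|\le5\,(2/r)^{d/p}\,\|Tg\|_p .
\]
\end{lemma}

\begin{proof}
Let $G=|g|+r\|\nabla g\|_1$. This is the maximum of $|Tg|$ over the $2^d$ values of $\xi$, so $\E G(X)^p\le2^d\|Tg\|_p^p$. Fix $x\in D$. For $0<\tau\le1$, the point $X_\tau=x+\tau(X-x)$ is uniform on a subcube of $D$ of relative volume $\tau^d$. Hence
\[
\E G(X_\tau)\le\big(\tau^{-d}\,\E G(X)^p\big)^{1/p}\le(2/\tau)^{d/p}\|Tg\|_p .
\]
Almost surely $g(x)=g(X_r)-\int_0^r(X-x)\cdot\nabla g(X_\tau)\,d\tau$. Since $\|X-x\|_\infty\le2$,
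\[
|g(x)|\le\E G(X_r)+\frac2r\int_0^r\E G(X_\tau)\,d\tau
\le\Big(1+\frac2{1-d/p}\Big)(2/r)^{d/p}\|Tg\|_p .\qedhere
\]
\end{proof}

The second lemma supplies the order in which the parameters are sorted.

\begin{lemma}\label{lem:order}
There is a map $\pi:\Omega\to[0,1]$ with $\rho(\theta,\theta')\le288\,|\pi(\theta)-\pi(\theta')|^{1/d}$.
\end{lemma}

\begin{proof}
The position $u(y)\in[0,1]$ of a point $y\in[0,1]^d$ along Peano's curve \cite{Peano} satisfies
\begin{equation}\label{eq:peano}
\|y-y'\|_\infty\le6\,|u(y)-u(y')|^{1/d}.
\end{equation}
(This classical fact is proved in Remark~\ref{rmk:peano}.) We cover $\Omega$ by $8^d$ copies of the cube and lay their curves along a line.

The \emph{type} of $\theta$ consists of $\eta$, the signs of the $a(i)$ with zero counted as positive, and the integer parts of $d|a(1)|,\dots,d|a(d-1)|$. These integers sum to at most $d$, so there are at most $2^{d+1}\binom{2d-1}{d-1}\le8^d$ types. Number them $\ell=0,1,\dots$. Let $y(\theta)\in[0,1]^d$ consist of $t$ and the $d-1$ fractional parts, and set $\pi_0(\theta)=2\ell(\theta)+u(y(\theta))$.

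Within a type, $|a(d)-a'(d)|\le\sum_{i<d}|a(i)-a'(i)|\le\|y-y'\|_\infty$. Therefore
\[
\rho(\theta,\theta')\le3\|y-y'\|_\infty\le18\,|\pi_0(\theta)-\pi_0(\theta')|^{1/d}.
\]
For different types, the left side is at most $5$ and the right side is at least $18$. Take $\pi=\pi_0/(2\cdot8^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $v=1$. Since $\theta\mapsto h_\theta$ is continuous from the compact set $\Omega$ to $C(D)$, the function $f$ is a uniform limit of finite convex combinations of the $h_\theta$ with rational weights. So we may assume that $f$ is the average of $h_\theta$ over a finite list of parameters, with repetitions allowed and with length divisible by $m$.

\medskip\noindent\textbf{The construction.}
Sort the list by the value of $\pi$ and cut it into $m$ consecutive blocks of equal size. Let $w_k=1/m$ be the fraction of the list in block $k$, and let $\delta_k$ be the $\rho$-diameter of that block. The blocks occupy non-overlapping subintervals of $[0,1]$, so Lemma~\ref{lem:order} gives
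\begin{equation}\label{eq:diam}
\Big(\sum_k\delta_k^d\Big)^{1/d}\le288 .
\end{equation}
Draw $\theta_k$ uniformly from block $k$, independently for each $k$, and put $f_m=\sum_kw_kh_{\theta_k}$. This has the form \eqref{eq:net} with $b_k=\pm1$, and its mean is $f$.

\medskip\noindent\textbf{The estimate.}
Let $\epsilon=m^{-1/d}$. Take $r=\epsilon$ if $s=2$ and $r=1$ if $s=3$, and take $p=2\lceil\Lambda^2\rceil$. In both cases $2d\le p\le4\Lambda^2$ and $(2/r)^{d/p}\le\sqrt e$. With $z=(a\cdot x-t)_+$, we have for almost every $x\in D$
\[
Th_\theta=\begin{cases}
\eta z+\epsilon\,\eta\,\mathbf 1\{z>0\}\,(a\cdot\xi),&s=2,\\
\eta z^2+2\eta z\,(a\cdot\xi),&s=3.
\end{cases}
\]
The factors $\eta$, $z$ and $a\cdot\xi$ lie in $[-1,1]$. When $\theta$ is replaced by $\theta'$, they change by at most $|\eta-\eta'|$, $|t-t'|+\|a-a'\|_1$ and $\|a-a'\|_1$, respectively. The term containing the indicator has size at most $\epsilon$. So in both cases
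\begin{equation}\label{eq:osc}
|Th_\theta-Th_{\theta'}|\le6\rho(\theta,\theta')+2\epsilon .
\end{equation}

Thus, at almost every fixed $(x,\xi)$, the number $S=T(f_m-f)(x,\xi)$ is a sum of independent centered variables, the $k$-th bounded in absolute value by $w_k(6\delta_k+2\epsilon)$. Hoeffding's inequality \cite{Hoe} says that such a sum satisfies
\[
\mathbb P(|S|>\lambda)\le2e^{-\lambda^2/(2\sigma^2)},\qquad
\sigma^2=\sum_kw_k^2(6\delta_k+2\epsilon)^2 .
\]
Integrating the tail gives $\E|S|^p\le2\,(p/2)!\,(2\sigma^2)^{p/2}\le(2p\sigma^2)^{p/2}$. Averaging over $(x,\xi)$, we see that some outcome of the draws has $\|T(f_m-f)\|_p\le\sigma\sqrt{2p}$. For that outcome, Lemma~\ref{lem:sup} gives
\begin{equation}\label{eq:final}
\sup_D|f_m-f|\le5\sqrt e\,\sqrt{2p}\;\sigma\le24\Lambda\sigma .
\end{equation}
By \eqref{eq:diam}, $(\sum_k\delta_k^2)^{1/2}\le288\,m^{1/2-1/(d\vee2)}$; for $d\ge2$ this is H\"older's inequality, and for $d=1$ it is immediate. Hence $\sigma\le1730\,m^{-1/2-1/(d\vee2)}$, which proves the first assertion.

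\medskip\noindent\textbf{Unequal weights for $d=1$.}
The proof of \eqref{eq:final} applies to blocks of any sizes. Let $n=\lceil m/2\rceil$ and take the length of the list divisible by $n$. Cut the sorted list into $n$ equal blocks, and cut it again where $\pi$ passes $1/n,\dots,(n-1)/n$. This leaves at most $2n-1\le m$ blocks, with $w_k\le2/m$ and $\delta_k\le576/m$. So $\sigma\le cm^{-3/2}$. The coefficients satisfy $|b_k|=mw_k$, and any unused ones are set to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
We rederive the integral representation of \cite{KB}. Taking real parts, $f(x)=\int\psi_\omega(a\cdot x)|\calF(f)(\omega)|\,d\omega$, where $a=\omega/\|\omega\|_1$ and $\psi_\omega(z)=\cos(\|\omega\|_1z+\arg\calF(f)(\omega))$. For $|z|\le1$, the remainder after the Taylor polynomial of $\psi_\omega$ of degree $s-1$ is
\[
\frac1{(s-1)!}\int_0^1\Big[\psi_\omega^{(s)}(t)\,(z-t)_+^{s-1}
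+(-1)^s\psi_\omega^{(s)}(-t)\,(-z-t)_+^{s-1}\Big]dt ,
\]
and $|\psi_\omega^{(s)}|\le\|\omega\|_1^s$. Put $z=a\cdot x$, integrate in $\omega$, and absorb the signs into $\eta$. This gives $(s-1)!\,(f-Q)=v\int h_\theta\,dP$ with $v\le2v_{f,s}$. Theorem~\ref{thm:main} now gives everything except the first assertion for $d=1$.

In that case the representation reads $\sum_{a=\pm1}\int_0^1q_a(t)(ax-t)_+^{s-1}dt$ with $|q_a|\le v_{f,s}$. Replace $t\mapsto(ax-t)_+^{s-1}$ by its piecewise linear interpolant at the knots $2j/m$, $j\ge0$. This function is convex with slope in $[-2,0]$, so it changes by at most $2(2/m)^2$ in $L^1(dt)$. Knots $t\ge1$ contribute nothing on $D$. We are left with $2\lceil m/2\rceil$ ridge functions, with coefficients of size at most $2v_{f,s}/m$. If $m$ is odd, discard one with threshold $1-1/m$, at a cost of at most $2v_{f,s}/m^2$. The result has the form \eqref{eq:net} with $v=2v_{f,s}$ and $|b_k|\le1$, and its error is at most $cv_{f,s}m^{-2}$.
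\end{proof}

\begin{remark}\label{rmk:peano}
For completeness, here is the proof of \eqref{eq:peano}. If a box is cut into three equal slabs, any main diagonal of the box can be replaced by a zigzag with the same endpoints, made of one main diagonal of each slab. Start from a diagonal of $[0,1]^d$ and repeat, cycling through the axes. After $j$ cycles, the $3^{jd}$ closed cubes of side $3^{-j}$ are listed so that consecutive cubes touch. Match them in order with the $3^{jd}$ equal closed subintervals of $[0,1]$. For each $y$, choose a nested sequence of cubes containing $y$, and let $u(y)$ be the common point of the matching nested intervals. If $|u(y)-u(y')|<3^{-jd}$, the two intervals at level $j$ are equal or adjacent, so $\|y-y'\|_\infty\le2\cdot3^{-j}$. The largest such $j$ gives \eqref{eq:peano}. If no $j\ge0$ qualifies the bound is trivial, and if all do then $y=y'$.
\end{remark}

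\begin{remark}
For $d\ge3$ the curve can be replaced by the pigeonhole argument of Chevallier \cite{Che}. Subdividing the cube of each type covers $\Omega$ by at most $k$ sets of diameter at most $48k^{-1/d}$ (for $k<8^d$, use $\Omega$ itself). When $k$ blocks remain to be formed, one of these sets contains enough unused entries to fill a block. This gives $\sum_k\delta_k^2\le48^2\sum_{k\le m}k^{-2/d}\le cm^{1-2/d}$, which is all that the proof needs.
\end{remark}

\begin{remark}
The form of the activation function matters in Theorem~\ref{thm:main} only through \eqref{eq:osc}. As in \cite{KB}, the bound for $s=2$ therefore holds for any Lipschitz activation function, and the bound for $s=3$ for any with Lipschitz derivative, with $c$ depending on that function.
\end{remark}

\subsection{A lower bound}\label{sec:lower}

The last assertion of Theorem~\ref{thm:main} cannot hold with $b_k\in[-1,1]$. The same example shows that the exponent for equal weights is sharp when $d=1$.

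\begin{theorem}\label{thm:lower}
Let $d=1$, $v=1$ and $f(x)=\frac12(x)_+^{s-1}+\frac12(-x)_+^{s-1}$. If $m$ is odd, every $f_m$ of the form \eqref{eq:net} with $b_k\in[-1,1]$ satisfies $\sup_D|f-f_m|\ge1/(2m)$.
\end{theorem}

\begin{proof}
One of the two directions $a=\pm1$ is used by at most $(m-1)/2$ terms. At $x=a$, each of these contributes at most $1/m$ and all the other terms vanish. Thus $f_m(a)\le\frac12-\frac1{2m}$, while $f(a)=\frac12$.
\end{proof}

\end{document}
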